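# Extreme Singular Values of Random Toeplitz-Block Sensing Matrices: The Transition at $\log p$ Blocks and the Condition Number Below It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $n\times mp$ matrix formed by concatenating $m$ independent random Toeplitz blocks with $p$ columns each. The seeds are independent, centered, of unit variance and of bounded third moment. We assume that $p\to\infty$, $n/(mp)\to\delta\in(0,\infty)$ and $m\le\sqrt p$.

When $(\log p)/m$ has a finite limit, we determine the limit of the spectral norm and, for $\delta>1$, that of the smallest singular value. Both are given by one variational formula. They equal the limits for matrices with independent entries exactly when $(\log p)/m\to0$.

When $m\le\log p/(\log\log p)^4$, we show that the smallest singular value is $\exp(-\Theta(\sqrt{(\log p)/m}))$ for $\delta>1$ and $\exp(-\Theta(\sqrt{\log p\,\log(2m)/m}))$ for $\delta<1$. In particular, a single random Toeplitz matrix with aspect ratio tending to $\delta\ne1$ has condition number $\exp(\Theta(\sqrt{\log p}))$.

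**Keywords:** Compressed sensing, condition number, large deviations, linear systems, spectral norm, Toeplitz blocks

## 1. INTRODUCTION

Suppose that a linear, time-invariant system with $m$ inputs and one output is probed with known sequences. If each of its impulse responses has $p$ taps, then $n$ output samples take the form $y=Ax+w$. Here $x\in\mathbb R^N$, with $N=mp$, lists the taps, and $A$ is a concatenation of $m$ Toeplitz matrices.

Much of what can be inferred about $x$ depends on the extreme singular values of $A$. The largest enters the average-case guarantees for sparse recovery and model selection [1, 2]. The smallest controls the amplification of noise by least squares. For matrices with independent entries, both are given by the Bai–Yin law [3]. A Toeplitz-block matrix has far less randomness, and it is natural to ask how many inputs it needs in order to behave in the same way.

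Bajwa [4] showed that binary probing sequences give a spectral norm of the optimal order $\sqrt{N/n}$ when $n=O(m)$, and singled out this condition as the point to be improved. In this paper we locate the true transition, compute the norm across it, and determine how ill-conditioned $A$ becomes below it.

### 1.1 Our Contribution

Let $A=n^{-1/2}[T^1\ \cdots\ T^m]$, where $T^i$ is the $n\times p$ Toeplitz matrix with entries $T^i_{tl}=s^i_{p+t-l}$. The seeds $s^i_j$ are independent and real, with mean zero, variance one and uniformly bounded third absolute moments. Binary and Gaussian seeds are both allowed. Throughout,

$$p\to\infty,\qquad n/N\to\delta\in(0,\infty),\qquad m\le\sqrt p,\qquad \tau_p:=(\log p)/m. \tag{1}$$

We write $\sigma_{\max}$ and $\sigma_{\min}$ for the first and the $\min(n,N)$-th singular values of $A$. There are two main results.

* **Exact limits (Theorem 2.3).** If $\tau_p\to\tau<\infty$, then $\sigma_{\max}^2$ converges to a constant $\lambda_+(\tau)$ given by a variational formula. For $\delta>1$, the same formula gives the limit $\lambda_-(\tau)$ of $\sigma_{\min}^2$. These equal the Bai–Yin values $(1\pm\delta^{-1/2})^2$ only when $\tau=0$.
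* **The condition number for few blocks (Theorem 2.7).** If $\delta\neq1$ and $m\le\log p/(\log\log p)^4$, then $\log(1/\sigma_{\min})$ has order $\sqrt{\tau_p}$ for tall matrices and $\sqrt{\tau_p\log(2m)}$ for wide ones.

We do not determine the constants in the second result, or the limit of $\sigma_{\min}$ for $\delta\le1$ and finite $\tau$.

### 1.2 Relationship to Previous Work

For one block, Meckes [5] found the order of the norm in the symmetric case and Sen and Virág [6] found its constant. Onatski [7] treated nonsymmetric and rectangular matrices.

For many blocks, Loubaton [8] proved that complex Gaussian block-Hankel matrices have no singular values away from the Marchenko–Pastur bulk when $p=O(n^\alpha)$ with $\alpha<2/3$. The inequalities of Bandeira, Boedihardjo and van Handel [9] give this for Gaussian seeds when $m\gg\log^3N$, and those of [10] extend to non-Gaussian seeds. To our knowledge, the limits at $m\asymp\log p$ were not known.

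For one Gaussian block, Onatski and Kargin [11] showed that $\sigma_{\min}$ decays faster than every power of $1/\log p$. They also gave a polynomial lower bound for the circulant analogue. Our upper bound on $\sigma_{\min}$ for $m=1$ is a result of their type. The matching lower bound, which rules out polynomial decay, and the dependence on $m$ appear to be new.

Several ideas are borrowed. Localization in frequency is central to [6]. Tilting by spherical integrals is due to Guionnet and Husson [12], and the continuity argument in our large deviation lower bound follows Cook, Ducatez and Guionnet [13]. We also use the Lindeberg method in the form of [14], and a determinant inequality from Ball's work on the Brascamp–Lieb inequality [15].

## 2. GEOMETRY OF RANDOM TOEPLITZ-BLOCK SENSING MATRICES

We write $e(\theta)=e^{2\pi i\theta}$ and $\hat v(\theta)=\sum_l v_le(l\theta)$, and $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. Finite sequences are extended by zero, and $(\Delta v)_l=v_l-v_{l-1}$. The abbreviation w.h.p. means with probability tending to one. Constants $c,C>0$ may depend on $\delta$ and on the moment bound.

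Reversing the columns of each block, we may write

$$(Ax)_t=n^{-1/2}\sum_{l=0}^{p-1}s_{t+l}^{\mathrm T}x_l,\qquad 1\le t\le n, \tag{2}$$

where $s_a$ and $x_l$ have $m$ coordinates. We call this the matrix with $n$ rows and $p$ taps, and we extend the seeds independently to all $a\in\mathbb Z$.

### 2.1 Two Preliminary Bounds

**LEMMA 2.1 (REDUCTION TO GAUSSIAN SEEDS).** *Let $A^\circ$ have standard Gaussian seeds. Let $\sigma$ denote either extreme singular value, and put $u=(1+\sigma^2)^{-1}$. Under (1), uniformly in $t$,*

$$\Pr(u(A)\le t)\le\Pr(u(A^\circ)\le t+p^{-1/20})+o(1).$$

*The same holds with $A$ and $A^\circ$ interchanged.*

*Proof.* Let $W$ be the smaller of the matrices $A^{\mathrm T}A$ and $AA^{\mathrm T}$. Then $K=(I+W)^{-1}$ is a diagonal block of $\operatorname{Im}(\tilde A-i)^{-1}$, where $\tilde A=\left[\begin{smallmatrix}0&A\\A^{\mathrm T}&0\end{smallmatrix}\right]$. The derivative of $\tilde A$ in one seed has norm at most $n^{-1/2}$. Hence $\|\partial^jK\|\le Cn^{-j/2}$ for $j\le3$.

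Put $\eta=p^{-1/20}/3$, $\beta=\eta^{-1}\log n$ and $F=\beta^{-1}\log\operatorname{tr}e^{\pm\beta K}$. Then $F$ is within $\eta$ of the top eigenvalue of $\pm K$. Duhamel's formula and Hölder's inequality for Schatten norms give $|\partial^jF|\le C\beta^{j-1}n^{-j/2}$.

A smooth step function of width $\eta$, applied to $F$, therefore has third derivatives at most $C\eta^{-3}n^{-3/2}\log^2n$. Replacing the $O(mn)$ seeds one at a time changes its expectation by at most $Cmn^{-1/2}\eta^{-3}\log^2n$. This is $o(1)$, since $mn^{-1/2}=O(p^{-1/4})$. $\square$

**LEMMA 2.2 (A BOUND ON THE NORM).** *Let $n,p,m$ be arbitrary, and let the seeds be independent centered real or complex Gaussians of variance at most one. With probability at least $1-2pe^{-t^2}$,*

$$\|A\|\le Cn^{-1/2}\big(\sqrt n+\sqrt N+t\sqrt p\big).$$

*Proof.* Put $M=n+p-1$ and write $s_a=M^{-1/2}\sum_j\hat s_je(ja/M)$ for $1\le a\le M$. Parseval's identity gives $n\|Ax\|^2\le\sum_j|\hat s_j^{\mathrm T}\hat x(j/M)|^2$.

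Divide the circle into $p$ arcs centered at the points $b/p$. Let $G_b$ have as rows those $\hat s_j^{\mathrm T}$ for which $j/M$ lies in the $b$-th arc. With $x^{(k)}_l=(l/p)^kx_l$, we have

$$\hat x(b/p+\theta)=\sum_{k\ge0}\frac{(2\pi ip\theta)^k}{k!}\widehat{x^{(k)}}(b/p),\qquad \sum_b\|\widehat{x^{(k)}}(b/p)\|^2\le p\|x\|^2 .$$

Thus $\|A\|\le e^\pi\sqrt{p/n}\max_b\|G_b\|$. Each $G_b$ is a matrix with at most $n/p+2$ orthonormal rows times the seed matrix. A net argument gives $\|G_b\|\le C(\sqrt{n/p}+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. $\square$

The first block contains a square Toeplitz matrix of order $q=\min(n,p)$. For Gaussian seeds, its norm is at least $c\sqrt{q\log q}$ w.h.p. [5, 7]. Combining this with the two lemmas, we have w.h.p. under (1)

$$c(1+\tau_p)\le\sigma_{\max}^2\le C(1+\tau_p). \tag{3}$$

### 2.2 Limits of the Extreme Singular Values

Let $h(y)=y-\log(1+y)$. For an $L\times L$ matrix $R\succeq0$, put $\hat R(\omega)=f_\omega^*Rf_\omega$, where $f_\omega=L^{-1/2}(e(l\omega))_{0\le l<L}$. Define

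$$\Psi_\kappa(R)=\operatorname{tr}h(R)-\delta L\int_0^1h(\kappa\hat R(\omega))\,d\omega,$$

$$I_L(\kappa)=\inf_{R\succeq0,\,R\ne0}\ \sup_{s>0}\Psi_\kappa(sR),\qquad I(\kappa)=\limsup_{L\to\infty}I_L(\kappa).$$

The supremum runs over those $s$ for which $1+\kappa s\hat R>0$ everywhere.

Let $\mathcal K_+=(-\delta^{-1/2},0)$ and, for $\delta>1$, let $\mathcal K_-=(\delta^{-1},\delta^{-1/2})$. The function

$$\lambda(\kappa)=(1-\kappa)\Big(1-\frac1{\delta\kappa}\Big)$$

maps $\mathcal K_+$ onto $((1+\delta^{-1/2})^2,\infty)$ and $\mathcal K_-$ onto $(0,(1-\delta^{-1/2})^2)$. It approaches the *edge* $(1\pm\delta^{-1/2})^2$ monotonically as $|\kappa|$ increases.

For $\tau\ge0$, let $\kappa_\pm(\tau)$ be the point in the closure of $\mathcal K_\pm$ with

$$|\kappa_\pm(\tau)|=\sup\{|\kappa|:\kappa\in\mathcal K_\pm,\ I(\kappa)>\tau\},$$

and set $\lambda_\pm(\tau)=\lambda(\kappa_\pm(\tau))$.

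**THEOREM 2.3 (EXACT LIMITS).** *Assume (1) and $\tau_p\to\tau\in[0,\infty)$. Then $\sigma_{\max}^2\to\lambda_+(\tau)$ in probability. If $\delta>1$, then also $\sigma_{\min}^2\to\lambda_-(\tau)$ in probability. We have $\lambda_\pm(0)=(1\pm\delta^{-1/2})^2$, whereas for $\tau>0$,*

$$(1+\delta^{-1/2})^2<\lambda_+(\tau)<\infty,\qquad 0<\lambda_-(\tau)<(1-\delta^{-1/2})^2 .$$

Together with (3), this shows that under (1), $\sigma_{\max}\to1+\delta^{-1/2}$ if and only if $m/\log p\to\infty$.

The proof compares $A$ with about $p$ matrices having a fixed number $L$ of taps, one for each frequency. Each of them deviates to $\lambda(\kappa)$ with probability about $e^{-mI_L(\kappa)}$. We begin with the function $I$.

**LEMMA 2.4 (THE RATE FUNCTION).** *On each interval $\mathcal K_\pm$ the following hold.*

1. *$I_L(\kappa)$ is nonincreasing in $\delta$, and $|\kappa|I_L(\kappa)$ is nonincreasing in $|\kappa|$.*
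2. *$\inf_LI_L(\kappa)>0$, and this infimum tends to infinity as $\kappa\uparrow0$ or $\kappa\downarrow1/\delta$.*
3. *$I(\kappa)$ is finite and tends to zero as $|\kappa|\uparrow\delta^{-1/2}$.*

*Proof.* We have $h\ge0$, and $h(ay)\ge ah(y)$ for $a\ge1$. So $\Psi_\kappa$ is nonincreasing in $\delta$, and $\Psi_{a\kappa}(R)\le a^{-1}\Psi_\kappa(aR)$. This proves part 1.

Put $\psi_\kappa(y)=h(y)-\delta h(\kappa y)$. Differentiation shows that $\psi_\kappa$ increases up to $y_*=(1-\delta\kappa^2)/(\kappa(\delta\kappa-1))$ and then decreases. It also shows that $\psi_\kappa(y_*)=O((\delta^{-1/2}-|\kappa|)^3)$ as $|\kappa|\uparrow\delta^{-1/2}$.

For each $\omega$, the vectors $f_{\omega+j/L}$ form an orthonormal basis. Jensen's inequality therefore gives $\Psi_\kappa(R)\ge L\int\psi_\kappa(\hat R)$. Scale $R$ so that $\max\hat R=y\le y_*$. By Bernstein's inequality, $\hat R\ge y/2$ on an arc of length $1/(2\pi L)$. Hence $I_L(\kappa)\ge\psi_\kappa(y/2)/(2\pi)$. In the two limits of part 2, $y_*\to\infty$ and $\psi_\kappa$ converges pointwise to an unbounded function. This proves part 2.

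For part 3, let $R$ be the projection onto the span of $f_{j/L}$, $0\le j<K$, where $L\ge2K$. Then $\hat R$ is a sum of $K$ Fejér kernels. Their quadratic decay shows that the mean $\bar y$ of $\hat R$ on the corresponding arc of length $K/L$ lies in $[1-C(\log K)/K,\,1]$. Jensen's inequality on this arc gives $\Psi_\kappa(sR)\le K\psi_{\kappa\bar y}(s)$.

This bound is uniform in $s$ and $L$ once $K$ is large, so $I(\kappa)<\infty$. As $|\kappa|\uparrow\delta^{-1/2}$, its upper limit is $O(K^{-2}\log^3K)$. Now let $K\to\infty$. $\square$

Lemma 2.4 gives the assertions of Theorem 2.3 about $\lambda_\pm$.

To treat both edges together, put $\chi=\operatorname{sign}\kappa$. Thus $\chi=-1$ at the upper edge and $\chi=1$ at the lower one. We say that a matrix $B$ *reaches* $\lambda$ if $\chi(\|Bx\|^2-\lambda)\le0$ for some unit vector $x$.

**PROPOSITION 2.5 (SHORT BLOCKS).** *Fix $L$. Let $B$ be the matrix (2) with $L$ taps, $\nu$ rows and standard circular complex Gaussian seeds. Suppose that $m\to\infty$ and $\nu/(mL)\to\delta$. Let $\kappa\in\mathcal K_\pm$ and $\lambda=\lambda(\kappa)$.*

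1. *$B$ reaches $\lambda$ with probability at most $\exp(-m(I_L(\kappa)-o(1)))$.*
2. *$B$ reaches any given $\lambda'$ strictly between $\lambda$ and the edge with probability at least $\exp(-m(I_L(\kappa)+o(1)))$.*

*Proof.* Identify the input of $B$ with an $m\times L$ matrix $X$. Put $W=B^*B$ and $H=\chi(W-\lambda)$.

*Step 1: the bulk.* For an operator on $\mathbb C^{m\times L}$, consider the $L\times L$ matrix of normalized traces of its $m\times m$ blocks. We call this its partial trace.

Making the seeds $\nu$-periodic changes at most $L$ rows of $B$. After this change, a Fourier transform of the rows writes $W$ as $\nu^{-1}\sum_j(\xi_j\otimes k_j)(\xi_j\otimes k_j)^*$. The $\xi_j\in\mathbb C^m$ are independent standard Gaussians, $\|k_j\|^2=L$, and $\nu^{-1}\sum_jk_jk_j^*=I$.

The usual Sherman–Morrison computation for sums of independent rank-one matrices [3] shows that the partial trace $\Gamma$ of $(W-\zeta)^{-1}$ satisfies

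$$\Gamma=\Big(\frac1\nu\sum_j\frac{k_jk_j^*}{1+(m/\nu)k_j^*\Gamma k_j}-\zeta\Big)^{-1}+o(1).$$

For large $\operatorname{Im}\zeta$ the right side is a contraction near zero. Its fixed point tends to $\gamma I$, where $1/\gamma=(1+\gamma/\delta)^{-1}-\zeta$. This $\gamma$ is the Stieltjes transform of the Marchenko–Pastur law $\mu$ with ratio $1/\delta$. Hence the partial trace of $\varphi(W)$ tends to $(\int\varphi\,d\mu)I$ whenever $y\mapsto\varphi(y^2)$ is Lipschitz.

The entries of this partial trace are $O(1/m)$-Lipschitz functions of the seeds. A deviation of fixed size therefore has probability at most $e^{-cm^2}$.

Call $Q\succ0$ *admissible* if $1+\chi\hat Q/\delta>0$ everywhere. For such $Q$, define

$$\Phi_\lambda(Q)=L+\log\det Q+\chi\lambda\operatorname{tr}Q-\delta L\int\log(1+\chi\hat Q/\delta).$$

Put $g=g(\lambda)=\int|y-\lambda|^{-1}d\mu(y)$. The equation for $\gamma$ says that $gI$ is a critical point of $\Phi_\lambda$ and that $\chi g=\delta\kappa/(1-\kappa)$. Using $L\int\hat R=\operatorname{tr}R$, we obtain

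$$\Phi_\lambda(gI)-\Phi_\lambda(g(I+R))=\Psi_\kappa(R). \tag{4}$$

Moreover, $L\int\log|y-\lambda|\,d\mu=-\Phi_\lambda(gI)$. Indeed, both sides have derivative $-\chi Lg$ in $\lambda$, and their difference vanishes as $\lambda\to-\chi\infty$.

Let $\tilde H=\max(H,c_0)$, where $c_0>0$ is less than the distance from $\lambda$ to the support of $\mu$. Up to any fixed tolerance, and outside an event of probability $e^{-cm^2}$,

$$\text{the partial trace of }\tilde H^{-1}\text{ is }gI,\qquad m^{-1}\log\det\tilde H=-\Phi_\lambda(gI). \tag{5}$$

This holds for every real $\lambda$ beyond the edge under consideration.

*Step 2: a first moment.* Normalize Lebesgue measure so that $\int e^{-m\|X\|^2}dX=1$. For a small ball $U$ of admissible matrices, put

$$Z_U=\int_{X^*X\in U}e^{-m\langle X,HX\rangle}dX .$$

The image of $dX$ under $X\mapsto Q=X^*X$ has density $\exp(m(L+\log\det Q)+o(m))$, by the Wishart formula. The vector $BX$ is Gaussian, with Toeplitz covariance of symbol $(L/\nu)\hat Q$. Szegő's theorem [16] now gives

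$$\mathbb EZ_U=\exp\big(m\sup_U\Phi_\lambda+o(m)\big). \tag{6}$$

*Step 3: proof of part 1.* Suppose that (5) holds and that $H$ has a unit eigenvector $X_0$ with a nonpositive eigenvalue. Let $\rho\succeq0$ have trace one. Choose $s>0$ so that $\Psi_\kappa(s\rho)$ is at least $I_L(\kappa)-\varepsilon$, and let $U$ be a small ball around $g(I+s\rho)$. Suppose also that $X_0^*X_0$ is sufficiently close to $\rho$.

In $Z_U$, substitute $X=X'+\sqrt{gs}X_0$. Under the Gaussian law with covariance $(m\tilde H)^{-1}$, we have $X'^*X'\approx gI$ by (5), and $X_0^*X'=O(m^{-1/2})$. So, with probability at least $1/2$, both $X^*X\in U$ and $\langle X,HX\rangle\le\langle X',\tilde HX'\rangle$. It follows that $Z_U\ge(2\det\tilde H)^{-1}$.

By (4), (5), (6) and Markov's inequality, this situation has probability at most $\exp(-m(I_L(\kappa)-2\varepsilon))$. Finitely many neighborhoods cover the compact set of matrices $\rho$, and part 1 follows.

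*Step 4: proof of part 2.* Let $P_X$ be the law of the seeds tilted by $e^{-\chi m\|BX\|^2}$. Let $a_m(Q)$ be the mean under $P_X$ of the relevant extreme singular value of $B$. By unitary invariance it depends only on $Q=X^*X$, so we may take $X=\left[\begin{smallmatrix}Q^{1/2}\\0\end{smallmatrix}\right]$.

The tilted seeds have the form $(I+\chi\mathcal M^*\mathcal M)^{-1/2}z$, where $z$ is standard Gaussian. The operator $\mathcal M$, which maps the seeds to $\sqrt mBX$, is linear in $X$. It satisfies $\|\mathcal M\|^2\le(mL/\nu)\max\hat Q$, and it involves only $L(\nu+L-1)$ coordinates.

Singular values of $B$ are $\sqrt{L/\nu}$-Lipschitz in the seeds. Consequently, on compact sets of $Q\succeq0$ with $1+\chi\hat Q/\delta>0$, the extreme singular value concentrates around $a_m(Q)$. On such sets $a_m$ is also Lipschitz in $Q^{1/2}$, uniformly in $m$.

Fix $R\succeq0$ with $R\neq0$. Follow the path $Q=tI$, $0\le t\le g$, and then $Q=g(I+sR)$, $s\ge0$. At its start, $a_m(0)^2$ tends to the edge, by part 1 and Step 1. Along the path, under $P_X$,

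$$\frac{\|BX\|^2}{\|X\|^2}\longrightarrow\frac{L}{\operatorname{tr}Q}\int\frac{\hat Q}{1+\chi\hat Q/\delta}.$$

If $\chi=1$, this tends to zero as $s\to\infty$. If $\chi=-1$, it tends to infinity at the end of the admissible range, since a nonnegative trigonometric polynomial with a zero has a nonintegrable reciprocal.

Fix $\lambda''$ strictly between $\lambda'$ and $\lambda$. By continuity, there are points $Q_m$ in a fixed compact part of the path with $a_m(Q_m)^2=\lambda''$. It suffices to argue along subsequences, so assume that $Q_m\to Q$. The Lipschitz bound gives $Q\ne0$.

If $Q$ is on the second leg, put $\tilde\lambda=\lambda$. If $Q=tI$ is on the first leg, choose $\tilde\lambda$, at or beyond $\lambda$, with $g(\tilde\lambda)=t$. Define $H$ and $Z_U$ using $\tilde\lambda$, where $U$ is a small ball around $Q$.

Let $E$ be the event that $B$ reaches $\lambda'$, that $H\succeq c_0$ for a small fixed $c_0$, and that (5) holds. Then $P_X(E)\ge1/2$ whenever $X^*X\in U$. For the first two conditions this follows from concentration. For the third it follows from Hölder's inequality, because $dP_X/dP$ has a moment of some order greater than one that is at most $e^{Cm}$.

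Thus $\mathbb E[Z_U1_E]\ge\frac12\mathbb EZ_U$, while $Z_U\le1/\det H$ on $E$. By (5) and (6),

$$m^{-1}\log\Pr(E)\ge\Phi_{\tilde\lambda}(Q)-\Phi_{\tilde\lambda}(g(\tilde\lambda)I)-o(1).$$

The difference is zero on the first leg and equals $-\Psi_\kappa(sR)$ on the second. Taking the infimum over $R$ proves part 2. $\square$

We next localize in frequency. Let $r$ be a real unit vector supported in $[0,w)$, and let $\omega$ run over a grid $\{j/M\}$ with $M>w$. Put $x^\omega=(re(\omega\cdot))*x$, and let $(s\star x)_t$ denote the sum in (2). Orthogonality gives

$$\operatorname{avg}_\omega\|x^\omega\|^2=\|x\|^2,\qquad \operatorname{avg}_\omega|(s\star x^\omega)_t|^2=\sum_jr_j^2|(s\star x)_{t+j}|^2. \tag{7}$$

**LEMMA 2.6 (LOCALIZATION).** *Suppose that a matrix $A$ of the form (2) reaches $\lambda>0$. Let $A'$ have the same seeds and normalization, $p+w$ taps, and rows $1\le t\le n-w$ if $\chi=1$ or $1-w\le t\le n$ if $\chi=-1$. For every $\varepsilon>0$ there are $\omega\in\{j/(w+1)\}$ and a unit vector $y$ such that*

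$$\chi\big(\|A'(e(\omega\cdot)y)\|^2-\lambda\big)\le2\varepsilon,\qquad \|\Delta y\|^2\le\frac{16}{w^2}\Big(2+\frac{\lambda+\|A'\|^2}{\varepsilon}\Big).$$

*Proof.* Let $x$ be a unit vector with $\chi(\|Ax\|^2-\lambda)\le0$. Take $r_j\propto\sin(\pi(j+1)/(w+1))$, so that $\|\Delta r\|\le4/w$. Put $y^\omega=e(-\omega\cdot)x^\omega$. As in (7), $\operatorname{avg}\|\Delta y^\omega\|^2=\|\Delta r\|^2$. Hence

$$\chi(\|A'x^\omega\|^2-\lambda\|x^\omega\|^2)+\varepsilon(w/4)^2\|\Delta y^\omega\|^2-2\varepsilon\|x^\omega\|^2$$

has negative average. Choose $\omega$ at which it is negative, and normalize. $\square$

*Proof of Theorem 2.3.* By Lemma 2.1 we may take the seeds Gaussian. Since $\tau<\infty$, we have $m\to\infty$. Adding or deleting $O(p)$ rows therefore changes the normalization by a factor $1+o(1)$.

*Comparison with short blocks.* Consider a matrix (2) with $Lb$ taps and rows $0\le t<\nu b$. For $Y\in\mathbb C^{m\times L}$, put $y_l=b^{-1/2}Y_{\lfloor l/b\rfloor}$. For $0\le o\le b$, put

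$$z^{\omega,o}_j=b^{-1/2}\sum_{a=bj}^{bj+o-1}s_ae(\omega a).$$

Let $B_\omega$ have $\nu$ rows, $L$ taps and seeds $z^{\omega,b}$. Let $B_{\omega,o}$ have $\nu$ rows, $L+1$ taps and seeds $z^{\omega,o}$.

Up to unimodular factors, the entries of $A(e(\omega\cdot)y)$ in the rows $t\equiv o\pmod b$ form the vector $b^{-1/2}(B_\omega Y-B_{\omega,o}\Delta Y)$. Therefore

$$\big|\,\|A(e(\omega\cdot)y)\|-\|B_\omega Y\|\,\big|\le\max_o\|B_{\omega,o}\|\,\|\Delta Y\|. \tag{8}$$

Only $O(p^2)$ matrices appear below. Apply Lemma 2.2 with $t^2=4\log p+(\tau+1)m$. W.h.p. all of them have norm at most a constant $M_0(\delta,\tau)$, which does not depend on $L$.

*The matrix does not pass $\lambda_\pm(\tau)$.* Fix $\lambda>0$ strictly beyond $\lambda_\pm(\tau)$. Choose $\kappa$ with $I(\kappa)>\tau$ such that $\lambda$ is strictly beyond $\lambda(\kappa)$. Choose small $\eta,\varepsilon>0$, and then a large $L$ with $I_L(\kappa)>\tau$.

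Suppose that $A$ reaches $\lambda$. Apply Lemma 2.6 with $w=\lceil\eta p\rceil$, and put $b=\lceil(p+w)/L\rceil$. Round the number of rows to a multiple of $b$, downward if $\chi=1$ and upward otherwise.

Replace $y$ by its averages on blocks of length $b$, and call the corresponding matrix $Y$. The error of this replacement and $\|\Delta Y\|$ are both at most $b\|\Delta y\|=O_{\eta,\varepsilon}(1/L)$. By (8), some $B_\omega$ reaches $\lambda$ up to an error that we may make as small as we wish.

The aspect ratio of $B_\omega$ tends to $\delta'=\delta/(1+\eta)$. Replacing $\delta$ by $\delta'$ moves $\lambda(\kappa)$ by $O(\eta)$ and does not decrease $I_L(\kappa)$.

The seeds $z$ of $B_\omega$ are independent, with $\mathbb E|z|^2=1$ and $|\mathbb Ez^2|\le1/(2b\|2\omega\|)$. We distinguish two cases.

Suppose first that $b\|2\omega\|\ge1/\varepsilon$. Then $z=\alpha\xi+\beta\bar\xi$, where $\xi$ is standard circular and $|\alpha-1|+|\beta|\le C\varepsilon$. The matrix with seeds $\xi$ is within $C\varepsilon M_0$ of $B_\omega$, so it reaches the level $\lambda(\kappa)$ computed at $\delta'$. By Proposition 2.5, the probability that this happens for some $\omega$ is at most $(w+1)e^{-m(I_L(\kappa)-o(1))}=o(1)$.

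Otherwise, $\omega$ is within $O(L/(\varepsilon p))$ of some $\omega_0\in\{0,1/2\}$. Absorb $e((\omega-\omega_0)\cdot)$ into $y$, and repeat the averaging with a much larger fixed $L'$. One of two *real* short-block matrices then passes its edge by a fixed amount.

This also has probability $o(1)$, by the following consequence of [9]. Let $G$ be a centered real Gaussian matrix with $\mathbb EG^{\mathrm T}G=I$ and $\mathbb EGG^{\mathrm T}=aI$, where $a$ is bounded. Suppose that the covariance matrix of its entries has norm $o(\log^{-3}D)$, where $D$ is its larger dimension. Then w.h.p.

$$1-\sqrt a-o(1)\le\|Gx\|\le1+\sqrt a+o(1)$$

for all unit $x$. In our case $a\to1/\delta'$, the covariance has norm $O(1/m)$, and $D=O(m)$.

*The matrix attains $\lambda_\pm(\tau)$.* Let $\tau>0$, and fix $\kappa\in\mathcal K_\pm$ with $|\kappa|>|\kappa_\pm(\tau)|$. Part 1 of Lemma 2.4 gives $I(\kappa)<\tau$. Choose small $\eta,\varepsilon$, and then a large $L_0$ with $I_{L_0}(\kappa)<\tau$.

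Put $w=\lceil\eta L_0\rceil$, $L=L_0+w$ and $b=\lfloor p/L\rfloor$. Let $\nu$ be $n/b$, rounded upward if $\chi=1$ and downward otherwise. The matrices $B_{j/b}$, $1\le j<b/2$, are independent and have standard circular seeds.

Consider the matrix with such seeds, $L_0$ taps and $\nu+\chi w$ rows. Its aspect ratio tends to $\delta L/L_0>\delta$. By Proposition 2.5 and Lemma 2.4, it reaches a level within $O(\eta)$ of $\lambda(\kappa)$ with probability at least $e^{-m(I_{L_0}(\kappa)+o(1))}$. We may require its extension to $L$ taps to have norm at most $M_0$, since this fails with probability $O(e^{-(\tau+1)m})$.

Apply Lemma 2.6. Circular seeds are invariant in law under modulation, so we may take the resulting frequency to be zero, at the cost of a factor $w+1$ in probability. Thus, with probability at least $e^{-m(I_{L_0}(\kappa)+o(1))}$, each $B_{j/b}$ has a unit vector $Y$ satisfying

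$$\chi(\|B_{j/b}Y\|^2-\lambda(\kappa))\le O(\eta+\varepsilon),\qquad \|\Delta Y\|=O_{\eta,\varepsilon}(1/L_0).$$

There are $e^{m(\tau+o(1))}$ independent trials, so one succeeds w.h.p. By (8), $A$ reaches $\lambda(\kappa)$ up to an arbitrarily small error. Now let $\kappa\to\kappa_\pm(\tau)$.

If $\tau=0$, use a level just inside the bulk instead. Step 1 of Proposition 2.5 shows that each trial succeeds with probability at least $1/(2w+2)$, and the number of trials tends to infinity. $\square$

### 2.3 The Smallest Singular Value for Few Blocks

**THEOREM 2.7 (ORDER OF THE SMALLEST SINGULAR VALUE).** *Assume (1), $\delta\ne1$ and $m\le\log p/(\log\log p)^4$. Put $m_*=m$ if $\delta>1$ and $m_*=m/\log(2m)$ if $\delta<1$. There are $c,C>0$, depending only on $\delta$, such that w.h.p.*

$$\exp\Big(-C\sqrt{\frac{\log p}{m_*}}\Big)\le\sigma_{\min}\le\exp\Big(-c\sqrt{\frac{\log p}{m_*}}\Big).$$

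*Proof.* Both bounds are $p^{-o(1)}$, so by Lemma 2.1 we may take the seeds Gaussian. Put $T_0=\sqrt{\log p/m_*}$. Since $T_0\ge\frac12(\log\log p)^2$, every power of $\log p$ is $e^{o(T_0)}$.

Let $S=\sqrt nA$ if $\delta>1$ and $S=\sqrt nA^{\mathrm T}$ if $\delta<1$. In both cases

$$(Sv)_t=\sum_{0\le l<\ell}s_{t+l}v_l$$

for $\ell'$ consecutive values of $t$, where the $s_a$ are independent $d'\times d$ standard Gaussian matrices. The parameters $(\ell,d,\ell',d')$ are $(p,m,n,1)$ or $(n,1,p,m)$, respectively. Thus $d'\ell'/(d\ell)$ has a limit greater than one.

Define $\varrho=\ell'/\ell$ if $\ell'\ge\ell$, and $\varrho=1/\log(e\ell/\ell')$ otherwise. Then $d'\varrho\asymp m_*$.

Let $r_{K,w}$ be the $K$-fold convolution of the indicator of $[0,\lfloor w/K\rfloor)$, normalized to be a unit vector. It is supported in $[0,w)$. For $K\le w/2$, it satisfies $|\hat r_{K,w}(\theta)|\le\sqrt w\,(K/(w\|\theta\|))^K$. Hence, for large $K$ and any grid $\{j/M\}$ with $M\ge w$,

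$$\frac1M\sum_{\|\theta\|>3K/w}|\hat r_{K,w}(\theta)|^2\le e^{-2K}. \tag{9}$$

*Upper bound.* Take $K=\lfloor c_1T_0\rfloor$, $r=r_{K,\ell}$ and $M=\ell+\ell'-1$. Let $v_l$ have first coordinate $e(-j_0l/M)r_l$ and all other coordinates zero. Then

$$(Sv)_t=M^{-1/2}\sum_je(jt/M)\,\hat r\big((j-j_0)/M\big)\,\hat s_j .$$

The vectors $\hat s_j\in\mathbb C^{d'}$, $0<j<M/2$, are independent standard circular Gaussians, and w.h.p. $\max_j\|\hat s_j\|=e^{o(K)}$. By (9), the terms with $\|(j-j_0)/M\|>3K/\ell$ contribute a vector of norm at most $\sqrt n\,e^{-K+o(K)}$. Let $G$ be the sum of the remaining terms.

For $|\theta|\le3K/\ell$, Taylor's formula approximates $e(\theta t)$ on the $\ell'$ rows by a polynomial of degree less than $J$. The error is at most $(6\pi eK\ell'/(\ell J))^J$, which is at most $e^{-K}$ for $J=\lceil CK\varrho\rceil$. Therefore $G$ is within $\sqrt n\,e^{-K+o(K)}$ of its projection $G'$ onto a fixed subspace of dimension $d'J$.

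Suppose that the frequencies occurring in $G$ lie in $(0,M/2)$. Then $G'$ is circular Gaussian with $\mathbb E\|G'\|^2\le d'\ell'$. Bounding its principal coordinates separately gives, for small $c_1$,

$$\Pr\big(\|G'\|^2\le d'\ell'e^{-2K}\big)\ge\Big(\frac{e^{-2K}}{2d'J}\Big)^{d'J}\ge e^{-Cm_*K^2}\ge p^{-1/2}.$$

There are $p^{1-o(1)}$ choices of $j_0$ with disjoint sets of frequencies. They give independent events, so one of them occurs w.h.p. Thus $\sigma_{\min}\le e^{-K+o(K)}$.

*Lower bound, Step 1: localization.* Let $T=C_1T_0$ with $C_1$ large, and suppose that $\sigma_{\min}\le e^{-T}$. Put

$$w=\lfloor\gamma\min(\ell,\ell')\rfloor,\qquad \ell_1=\ell+w,\qquad \ell_1'=\ell'-w.$$

Fix $\gamma>0$ so small that

$$\beta:=\frac{(1-\gamma)d'\ell'_1}{2\ell_1}\ge(1+\gamma)\frac d2 .$$

Let $S_1$ have the same seeds, $\ell_1$ taps and the first $\ell_1'$ rows. By Lemma 2.2, we may assume that $\|S_1\|\le\sqrt n\log p$.

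Apply (7) to a minimizing unit vector $v$, with $r=r_{K,w}$, $K=\lceil T\rceil$ and the grid $\{j/\ell_1\}$. Let $\Pi_\omega$ be the projection onto the discrete frequencies $\theta$ with $\|\theta+\omega\|\le3K/w$. By (7) and (9), some $v^\omega\neq0$ satisfies

$$n^{-1}\|S_1v^\omega\|^2+\|(I-\Pi_\omega)v^\omega\|^2\le2e^{-2T}\|v^\omega\|^2 .$$

Let $V\subset\mathbb R^{\ell_1}$ be spanned by the sines and cosines at these frequencies, and put $L=\dim V$. In both the tall and the wide case, $dL\le CmT$. The real or the imaginary part of $\Pi_\omega v^\omega$ yields a unit vector $v_0\in V^d$ with

$$\|S_1v_0\|\le\sqrt n\,e^{-0.9T}. \tag{10}$$

Fix $\omega$ and define, with Lebesgue measure on $V^d$,

$$Z=\int_{\|v\|\ge e^{0.8T}}\exp\Big(-\frac{\|S_1v\|^2}{2\ell_1}\Big)dv .$$

If (10) holds, the integrand is at least $1/2$ on the ball of radius $(\log p)^{-3}$ around $2e^{0.8T}v_0$. In that case

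$$Z\ge\exp(-CmT\log\log p). \tag{11}$$

On the other hand,

$$\mathbb EZ=\int_{\|v\|\ge e^{0.8T}}\det(I+\mathcal T_v)^{-d'/2}\,dv ,$$

where $\mathcal T_v$ is the Toeplitz matrix of order $\ell_1'$ with symbol $F(\theta)=\|\hat v(\theta)\|^2/\ell_1$. We split the exponent into fractions $1-\gamma$ and $\gamma$.

*Step 2: the first factor is integrable.* We claim that

$$\int_{V^d}\det(I+\mathcal T_v)^{-(1-\gamma)d'/2}dv\le C^{dL}. \tag{12}$$

Szegő's inequality [16] gives $\log\det(I+\mathcal T_v)\ge\ell_1'\int\log(1+F)$. By Jensen's inequality, the integrand in (12) is therefore at most

$$\int_0^1\prod_{j=0}^{\ell_1-1}\big(1+F((j+\theta)/\ell_1)\big)^{-\beta}d\theta .$$

Fix $\theta$. Write $F((j+\theta)/\ell_1)=\sum_{i=1}^d\langle v^i,P_jv^i\rangle$, where $v^i\in V$ is the $i$-th coordinate sequence. The operators $P_j\succeq0$ sum to the identity on $V$. Their traces $c_j$ are at most one and sum to $L$.

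For $t_j>0$, the arithmetic–geometric mean inequality in an eigenbasis of $\sum_j t_jP_j$ gives $\det(\sum_jt_jP_j)\ge\prod_jt_j^{c_j}$. Take the $t_j$ to be independent Gamma variables of shape $\beta$, so that $(1+F)^{-\beta}=\mathbb Ee^{-t_jF}$. Gaussian integration bounds the integral of the product over $V^d$ by

$$\pi^{dL/2}\prod_j\mathbb Et_j^{-c_jd/2}\le\pi^{dL/2}\Big(\frac{\Gamma(\beta-d/2)}{\Gamma(\beta)}\Big)^L\le C^{dL}.$$

This proves (12).

*Step 3: the second factor is small.* We claim that

$$\log\det(I+\mathcal T_v)\ge c\varrho T^2\qquad\text{for }v\in V^d,\ \|v\|\ge e^{0.8T}. \tag{13}$$

We use an inequality for polynomials $\alpha$ and $u$ of degrees at most $J$ and $D$, in the $\ell_2$ norm of the coefficients:

$$\|\alpha u\|\ge\Big(\frac{J}{2e(D+J)}\Big)^J\|\alpha\|\,\|u\|. \tag{14}$$

To prove it, reflect the zeros of $\alpha$ into the closed unit disc, preserving $|\alpha|$ on the unit circle. Let $J'=\deg\alpha$ and $\rho=1+J/D$. On $|z|=\rho$ we then have $|\alpha(z)|\ge((\rho-1)/2)^{J'}\|\alpha\|$. The quadratic mean of $u$ on that circle is at least $\|u\|$, and that of $\alpha u$ is at most $\rho^{D+J'}\|\alpha u\|$. Since $\rho^D\le e^J$, (14) follows.

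The vector $v$ has at most $L$ nonzero discrete Fourier coefficients, so $F(\theta_0)\ge e^{1.5T}$ for some $\theta_0$. Put

$$q=\min(\ell_1,\ell_1'),\qquad J=\Big\lfloor\frac{c_2T}{\log(e\ell_1/q)}\Big\rfloor,\qquad b=\lfloor q/J\rfloor .$$

Note that $J\to\infty$. Let $\phi_l=b^{-1/2}e(-\theta_0l)$ for $0\le l<b$, and put $u=\phi*v$. The sequence $u$ has length at most $2\ell_1$, and $\|\hat u(\theta_0)\|^2=b\ell_1F(\theta_0)$. By Cauchy–Schwarz, $\|u\|^2/\ell_1\ge e^{1.4T}$.

For $\alpha\in\mathbb C^J$, let $a=\sum_{j=0}^{J-1}\alpha_j\phi_{\cdot-jb}$. This vector is supported in $[0,q)$ and has norm $\|\alpha\|$. Apply (14) to each coordinate of $u$ on each residue class modulo $b$, with $D\le CJ\ell_1/q$. For small $c_2$ we obtain

$$\langle a,\mathcal T_va\rangle=\frac{\|a*v\|^2}{\ell_1}\ge e^{-CJ\log(e\ell_1/q)}e^{1.4T}\|a\|^2\ge e^T\|a\|^2 .$$

Thus the leading $q\times q$ block of $\mathcal T_v$ has $J$ eigenvalues of size at least $e^T$.

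The matrix $\mathcal T_v$ has bandwidth less than $\ell_1$. It therefore has a block-diagonal principal submatrix consisting of $\max(1,\lfloor\ell_1'/(2\ell_1)\rfloor)$ copies of that block. Since $I+\mathcal T_v\succeq I$, its determinant is at least each of its principal minors. This proves (13).

*Step 4: conclusion.* By (12) and (13), $\mathbb EZ\le\exp(CmT-cm_*T^2)$. Use (11), Markov's inequality and a union bound over at most $p^2$ frequencies. This gives

$$\Pr(\sigma_{\min}\le e^{-T})\le p^2\exp\big(CmT\log\log p-cm_*T^2\big)+o(1).$$

The assumption on $m$ implies $m\log\log p=o(m_*T)$. Since $m_*T^2=C_1^2\log p$, the right side tends to zero for large $C_1$. $\square$

Estimate (13) explains the square root in the theorem. Because of the shift structure, making $\|Sv\|$ smaller by a factor $e^{-T}$ constrains about $m_*T$ independent Gaussian coordinates, each to precision $e^{-cT}$.

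## 3. TOEPLITZ-BLOCK SENSING MATRICES FOR SPARSE SIGNAL PROCESSING

Under (1), the condition $n=O(m)$ of [4] cannot hold, because it forces $p$ to be bounded. The first consequence below removes that condition from the model selection guarantee of [4] in this regime.

**COROLLARY 3.1 (MODEL SELECTION).** *Assume (1), binary seeds and $\tau_p\to\tau<\infty$. Let $y=Ax+w$ with $w\sim\mathcal N(0,\sigma^2I)$. Suppose that $x$ has a uniformly random support of size $k$, independent uniform signs, and nonzero entries exceeding $8\sigma\sqrt{2\log N}$ in magnitude. There is an absolute constant $c_0>0$ such that, if*

$$k\le\frac{c_0N}{\lambda_+(\tau)\log N},$$

*then the minimizer of $\frac12\|y-Az\|^2+2\sigma\sqrt{2\log N}\|z\|_1$ has the support and signs of $x$ w.h.p.*

*Proof.* Theorem 1.3 of [1] gives this conclusion for matrices with unit-norm columns and coherence $O(1/\log N)$, provided that $k\le cN/(\|A\|^2\log N)$. The coherence is at most $\sqrt{12\log N/n}$ w.h.p. by [4, Theorem 2.1]. Theorem 2.3 supplies the norm. $\square$

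By (3), the sparsity level $N/(\|A\|^2\log N)$ in this guarantee has order $n/\log N$ exactly when $m=\Omega(\log p)$.

The second consequence concerns least squares, whose worst-case noise gain for $\delta>1$ is $1/\sigma_{\min}$. It is immediate from Theorems 2.3 and 2.7 and from (3).

**COROLLARY 3.2 (CONDITIONING).** *Assume (1).*

1. *If $\delta>1$ and $\tau_p\to\tau<\infty$, then $\sigma_{\max}/\sigma_{\min}$ converges in probability to the finite limit $\sqrt{\lambda_+(\tau)/\lambda_-(\tau)}$.*
2. *If $\delta\ne1$ and $m\le\log p/(\log\log p)^4$, then w.h.p. $\log(\sigma_{\max}/\sigma_{\min})=\Theta(\sqrt{\log p/m_*})$.*

At a fixed oversampling ratio, therefore, identifying one long channel is worse conditioned than identifying $\log p$ such channels together.

## 4. CONCLUSIONS

In the proportional regime (1), the extreme singular values of a random Toeplitz-block matrix are governed by $(\log p)/m$. When this ratio has a finite limit, one variational formula gives the spectral norm and, for tall matrices, the smallest singular value. For $m\le\log p/(\log\log p)^4$ and $\delta\ne1$, we have found the order of the logarithm of the condition number. It differs between tall and wide matrices by a factor $\sqrt{\log(2m)}$.

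The constants in Theorem 2.7 and the lower edge of wide matrices at $m\asymp\log p$ remain open.
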